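# Shadow: Strategy-Proof-in-Expectation Resource Allocation within $O(\log n/\log\log n)$ of Karma for Every User

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ users with equal fair shares whose demands for a divisible resource change over time. Periodic max-min fairness is Pareto efficient and strategy-proof, but it can leave a user with a $1/n$ fraction of what the long-term fair mechanism Karma would give it. Karma, in turn, can be manipulated by under-reporting. We ask how much of each user's Karma allocation survives when manipulation is ruled out.

The answer depends on what the mechanism remembers. If it remembers only the time and the cumulative allocations, then efficiency and strategy-proofness limit its guarantee to an $O(n^{-1/3})$ fraction, even with randomization. We then present Shadow, a randomized mechanism that prices each user from a replay of history without that user. Shadow is always Pareto efficient. It is strategy-proof in expectation against any fixed sequence of the other users' reports, even one known in advance. On every demand sequence and at every time, it gives every user an expected $\Omega(\log\log n/\log n)$ fraction of its Karma allocation. Whether a constant fraction is possible remains open.

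## 1 Introduction

An allocator for a shared pool should waste nothing, should give users no reason to lie, and should be fair. Max-min fairness does all three when demands are static. Vuppalapati et al. [1] showed that production demands are far from static, and that rerunning max-min fairness in each time quantum then produces very unequal totals. They set the goal of recovering all three properties for dynamic demands.

Their mechanism, Karma, uses credits to favor users who have received less. Throughout, "Karma" means the version they analyze, which has no guaranteed share and coincides with dynamic max-min fairness [2]. It is efficient and fair in the long term, but only approximately strategy-proof: the worst-case gain from under-reporting is a factor between $\sqrt2$ and $3/2$ [1, 3].

This paper keeps efficiency and strategy-proofness exact and measures the cost in fairness. We call a mechanism *$\varphi$-fair* if, on every demand sequence and at every time, each user's expected total is at least $\varphi$ times its Karma total. Periodic max-min fairness is only $1/n$-fair. We know of no earlier efficient, strategy-proof mechanism with an asymptotically better guarantee.

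Our first result is that Karma cannot be repaired by changing how its credits are used. Every efficient, strategy-proof mechanism that decides from cumulative allocations has $\varphi<6n^{-1/3}$ (Theorem 1).

Our main result is that more memory reduces this polynomial loss to a sub-logarithmic one. Shadow is Pareto efficient, strategy-proof in expectation, and $\Omega(\log\log n/\log n)$-fair (Theorems 2–4). It assumes nothing about the distribution of demands, the size of bursts, or the time horizon. It can also guarantee each user, in every quantum, any fixed fraction $\alpha<1$ of its fair share, up to its demand.

The construction extends to $m$ resources when every user needs some of each. The benchmark is then dynamic dominant resource fairness, efficiency holds within each quantum, and the guarantee loses a further factor $m$ (Theorem 5).

These are possibility results. The constants are large, and we report no experiments.

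## 2 Motivation

Normalize the pool to one unit per quantum. In the examples below, an *active* user demands the whole pool. Formal definitions are in §3.1.

**Forgetting the past costs a factor $n$.** Let $n-1$ users each be active alone for one quantum, and then let all $n$ users be active together. Karma gives the last quantum to the newcomer, so everyone ends with $1$. Periodic max-min fairness gives the newcomer $1/n$.

**Remembering the past invites manipulation.** In an example from [2], the active sets in three quanta are $\{A,B\}$, $\{A,C\}$ and $\{A,B\}$. Karma gives $A$ a total of $\frac12+\frac14+\frac38=\frac98$. If $A$ hides its first demand, it gets $0+\frac12+\frac34=\frac54$. The lie lowers $A$'s balance and raises $B$'s, and $A$ later profits from both changes.

**Balances alone cannot resolve the conflict.** Call a mechanism *balance-based* if, given the past, the distribution of its next allocation is a measurable function of the time, the current reports, and the vector of cumulative allocations. This class contains Karma, periodic max-min fairness, and dynamic max-min fairness with guarantees [3].

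**Theorem 1.** *If a balance-based mechanism, deterministic or randomized, is Pareto efficient, strategy-proof in expectation, and $\varphi$-fair, then $\varphi<6n^{-1/3}$.*

The proof (§A.1) repeats the manipulation above many times. Fairness forces the mechanism to serve a user whose balance is zero. Strategy-proofness implies that moving this user's balance to a competitor never helps the user. Alternating these two steps makes a few competitors so rich that fairness must give the user more than truth-telling did.

## 3 Shadow

### 3.1 Preliminaries

There are $n\ge2$ users, each with fair share $1/n$. In quantum $t$, user $i$ has a demand $d_i^t\ge0$ and reports $\hat d_i^t\ge0$. Using only the reports so far, the mechanism chooses allocations $0\le a_i^t\le\hat d_i^t$ with $\sum_i a_i^t\le1$. The user's utility up to time $T$ is $\sum_{t\le T}\min(a_i^t,d_i^t)$, and its *balance* is $X_i^T=\sum_{t\le T}a_i^t$. We drop the hats except when discussing deviations, and write $x^+=\max(x,0)$.

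A mechanism is *Pareto efficient* if, in every quantum and for every outcome of its coins, it satisfies all reports or allocates the whole pool.

It is *strategy-proof in expectation* if truthful reporting maximizes expected utility for every user, horizon, true demand sequence, and fixed sequence of the others' reports. A deviating user may know that whole sequence and may lie in any number of quanta. This is stronger than the online strategy-proofness of [1], which counts only the utility in the quantum of the lie.

Let $r_i^t$ and $R_i^t$ be the allocation and the balance of user $i$ under Karma. In each quantum, Karma makes $R^t$ lexicographically max-min fair given $R^{t-1}$. It is Pareto efficient and satisfies

$$
r_i^t>0\ \text{ and }\ r_j^t<d_j^t\quad\Longrightarrow\quad R_i^t\le R_j^t. \tag{1}
$$

A mechanism is $\varphi$-fair if, under truthful reports, $\mathbb E X_i^T\ge\varphi R_i^T$ for all demand sequences, all $i$ and all $T$.

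### 3.2 Shadow design

Fix the guaranteed fraction $\alpha\in[0,1)$ and let $\gamma=(1-\alpha)/2$.

#### 3.2.1 Shadow balances

A user with balance $x$ who faces a *price* $p\in[0,\infty]$ is offered at most

$$
c(x,p)=\frac{\gamma\,(p-x)^+}{p+\gamma},\qquad c(x,\infty)=\gamma .
$$

The price is a cutoff on balances, and no money changes hands. The offer shrinks linearly as the balance approaches the cutoff.

**Reference runs.** For a set $P$ of users, we replay the reports of $P$ alone, starting from $y_j^0(P)=0$. In quantum $t$, let $p^t(P)$ be the largest $p\in[0,\infty]$ with

$$
\sum_{j\in P}\min\big(d_j^t,\,c(y_j^{t-1}(P),p)\big)\le1. \tag{2}
$$

Let $s_j^t(P)$ be the $j$-th summand at this price, and put $y_j^t(P)=y_j^{t-1}(P)+s_j^t(P)$.

**Claims.** A user $i\notin P$ faces the prices of this run without affecting them. Its *claim* $g$ and its *shadow balance* $x$ are

$$
g_i^t(P)=\min\big(d_i^t,\,c(x_i^{t-1}(P),p^t(P))\big),\qquad x_i^t(P)=\sum_{t'\le t}g_i^{t'}(P).
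$$

All these quantities are deterministic functions of the reports. They do not depend on what was actually allocated.

#### 3.2.2 Two-pass resource allocation

Each quantum uses a fresh random order of the users. A forward pass honors some claims, each computed from the claimant's predecessors. A backward pass hands out the rest of the pool.

> **Algorithm 1: Shadow.** In every quantum $t$, with fresh coins:
>
> 1. Order the users uniformly at random. Let $P_i$ be the set of users before $i$. Call $i$ *late* if its position exceeds $n/2$.
> 2. Set $\mathit{load}=0$, and give each user the base $b_i=\min(d_i^t,\alpha/n)$.
> 3. Visit the late users in order. Each becomes a *candidate* with probability $\gamma/3$. For a candidate $i$:
>    - If $\mathit{load}\le\gamma$, *admit* $i$ with probability $1/(3q^t(P_i))$. On admission, set $b_i\leftarrow\max(b_i,g_i^t(P_i))$.
>    - Whether or not $i$ is admitted, add $g_i^t(P_i)$ to $\mathit{load}$.
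> 4. Allocate all bases. Then visit all users in reverse order, raising each allocation until the demand is met or the pool is empty.

Here $q^t(P)$ is the probability that $\mathit{load}\le\gamma$ after the first $|P|$ positions, given that $P$ occupies those positions. The load does not depend on admissions, so the definition is not circular. We show in §A.4 that $q^t(P)\ge1/2$. Dividing by $q^t(P_i)$ makes the admission probability of a late user the same in every quantum.

**Illustrative example.** Let $\alpha=0$. Suppose $P$ contains $h\ge3$ active users, each with reference balance $1$, and no other demand. The price is $(h+1)/(h-2)$. An active outsider with shadow balance $1$ claims $1/h$, like the insiders. An active outsider with shadow balance $0$ claims $(h+1)/(3h)>1/3$, however large the crowd is.

### 3.3 Shadow Properties & Guarantees

We state the results with their main ideas. Full proofs are in §A.

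**Theorem 2.** *For every outcome of its coins, Shadow is feasible and Pareto efficient, and gives each user at least $\min(d_i^t,\alpha/n)$ in every quantum.*

**Theorem 3.** *Shadow is strategy-proof in expectation. This holds even if the deviating user adapts its reports to past outcomes.*

A user affects neither its prices nor its admission. It also cannot affect the amount left for it by the others: in the backward pass, its successors come first with their full demands, and its predecessors' bases never read its reports. So a lie matters in the future only through the liar's own shadow balances. Giving up one unit of claim now restores at most one unit later.

The difficulty is that different users face prices from different histories. Each of many users might look poor in the history that omits it, and all might claim a large share at once. The linear offer prevents this.

**Lemma 1.** *For every set $Q$ of users and every quantum $t$, $\ \sum_{i\in Q}g_i^t(Q\setminus\{i\})\le1+\gamma$.*

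Consider the claimant who faces the highest price $p$. Its own balance is below $p$, so omitting it raises the other balances by less than $p$ *in total*. The offer has slope at most $\gamma/p$ in absolute value, so the total error in the offers is at most $\gamma$.

Let $\kappa_n$ be the least integer $\kappa\ge2$ with $\kappa^\kappa\ge n$. Thus $\kappa_n=\Theta(\log n/\log\log n)$.

**Theorem 4.** *Under truthful reports, for every demand sequence, user $i$ and time $T$,*

$$
\mathbb E X_i^T\ \ge\ \frac{(1-\alpha)^2}{2304\,\kappa_n}\,R_i^T .
$$

*More generally, for every $B>0$ and integer $\kappa\ge2$, fewer than $n/\kappa^\kappa$ users have both $R_i^T\ge B$ and $\mathbb E X_i^T<(1-\alpha)^2B/(2304\,\kappa)$.*

A user can fall behind Karma, because its offer shrinks near the price. Users who have fallen behind then lower the price for others, so these losses can compound. An exponential potential shows that each further loss requires many more users who have already suffered the previous one.

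### 3.4 Discussion

**Realized allocations.** For fixed reports, the allocations in different quanta are independent and lie in $[0,1]$. A Chernoff bound gives $\Pr[X_i^T<\frac12\mathbb EX_i^T]\le\exp(-\mathbb EX_i^T/8)$.

**Multiple resources.** Suppose there are $m$ resources, each of unit capacity. In each quantum a user reports a demand $d$ and a ratio vector $v\in(0,1]^m$ whose largest entry is $1$. An allocation $a$ is the bundle $av$. A user with true type $(d,v)$ values a bundle $w$ at $\min(d,\min_\ell w_\ell/v_\ell)$.

Dynamic dominant resource fairness (dynamic DRF) makes the cumulative allocations lexicographically max-min fair in each quantum. Its worst-case gain from lying grows with the disparity between users' ratios, already for two resources [3].

To adapt Shadow, replace the right side of (2) by $m$ and use candidate probability $\gamma/(3m)$. In the backward pass, stop raising a user when any resource runs out.

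**Theorem 5.** *With strictly positive ratios, this mechanism is Pareto efficient within each quantum and gives each user at least $\min(d_i^t,\alpha/n)$. It is strategy-proof in expectation for both demands and ratios. Theorem 4 holds with $2304m$ in place of $2304$ and with $R$ given by dynamic DRF without guaranteed shares.*

**Scope.** We make no claim about coalitions or unequal fair shares. As in the manipulation bounds of [1, 3], the other users' reports do not react to a deviation.

## 4 Shadow Implementation Details

Shadow need not store a run for every subset. It stores the reports and replays the prefixes of the current order. Between $O(n)$ breakpoints, the left side of (2) is a ratio of linear functions of $p$. So one price takes $O(n\log n)$ arithmetic operations, and all claims for one order take $O(n^2t\log n)$.

It also need not compute $q=q^t(P)$. Reshuffling $P$ and recomputing the load gives a coin of bias $1-q\le1/2$. Huber's Bernoulli factory [4] turns a coin of unknown bias $u$ into a coin of bias exactly $Cu$, using $O(C/\eta)$ flips in expectation, whenever $C>1$ and $Cu\le1-\eta$.

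Draw $J\ge0$ with $\Pr[J=j]=\frac13(\frac23)^j$, and flip $J$ coins of bias $\frac32(1-q)\le\frac34$. They all succeed with probability $\frac13\sum_j(1-q)^j=1/(3q)$. Hence Algorithm 1 can be sampled exactly with an expected number of arithmetic operations polynomial in $n$ and $t$.

## 5 Related Work

**Dynamic demands.** Freeman et al. [2] showed that dynamic max-min fairness is manipulable, and gave strategy-proof lending mechanisms that are not exactly efficient. Fikioris, Agarwal and Tardos [3] and Vuppalapati et al. [1] bounded the gain from lying. Their idea of tracking the total change in all balances underlies our Lemma 2.

Zahedi and Freeman [5] proved that no anonymous mechanism is strategy-proof, Pareto efficient and *credit fair*. Their result concerns an exact axiom, whereas Theorem 1 is a quantitative bound for a class of mechanisms. Li, Plaxton and Sinha [6] obtain strategy-proofness and lexicographic max-min fairness when all demands are reported in advance.

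**Online fair division.** Aleksandrov et al. [7] found a similar conflict for indivisible items: their memoryless rule is strategy-proof, and their balancing rule is not. Banerjee, Deo-Campo Vuong and Kleinberg [8] proved that water-filling is minimax optimal for a broad class of equity objectives, without incentive constraints. Water-filling is Karma when each demand is zero or the whole pool, which supports Karma as a benchmark.

**Borrowed techniques.** Pricing an agent from the others' reports is standard in prior-free auctions [9], and runs that omit one agent appear in mechanisms without money [10]. Faltings [11] passes a surplus to an agent excluded from the decision. We analyze random prefixes as Kesselheim et al. [12] do, and equalize admission probabilities in the manner of Alaei [13]. Dughmi et al. [14] used Bernoulli factories to obtain exact incentives. Exponential potentials are standard in online load balancing [15].

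## 6 Conclusion

Pareto efficiency and strategy-proofness in expectation are compatible with giving every user an expected $\Omega(\log\log n/\log n)$ fraction of its Karma allocation. No balance-based mechanism with the same two properties guarantees more than $O(n^{-1/3})$.

We have no matching impossibility for general mechanisms, so a constant fraction may be attainable. It is also open whether a deterministic mechanism can match Shadow.

## A Proofs

### A.1 Proof of Theorem 1 – Balance-based mechanisms

Suppose $\varphi\ge6n^{-1/3}$. A single active user shows that $\varphi\le1$, so $n\ge216$ and $\varphi n\ge216$. Set

$$
k=\lceil4/\varphi\rceil\le5/\varphi\le n,\qquad L=\lfloor\varphi n/(2k)\rfloor .
$$

To *load* a vector $u\ge0$ over $t\ge\sum_ju_j$ quanta, let the demands be $u/t$ in each of them. By Pareto efficiency, this adds exactly $u$ to the balances, under both the mechanism and Karma.

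**The instance.** First load the all-ones vector $\mathbf1$ over $n$ quanta. Then run $n$ cycles of two quanta each:

- a *noise quantum*, in which the demands are independent and uniform on $[0,1/n]$, and hence are all satisfied;
- a quantum in which everyone demands $1$.

Add one more noise quantum. Let $A$ be the $k$ users with the smallest expected balances at this point, where expectations cover both noise and coins. Finish with $L$ quanta in which the members of $A$ demand $1$ and the others demand $0$. Let $T$ be the total length.

At most $3n+1\le4n$ units are allocated before the last stage. So some $i\in A$ has expected final balance at most $4+L/k$. Fix this $i$.

The *checkpoints* are the times $t_s=n+2s$ for $0\le s\le n$. Each is followed by a noise quantum. Call $u\ge0$ *admissible* at $s$ if $\sum_ju_j\le t_s$ and $u_j\ge1$ for all $j\ne i$. Let $F_s(u)\in[0,T]$ be the expected final balance of $i$ when the rest of the instance is run from balances $u$ at time $t_s$. This is well defined because the mechanism is balance-based. We have

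$$
F_0(\mathbf1)\le4+L/k. \tag{3}
$$

Strategy-proofness and fairness hold for each realization of the noise, and therefore on average. Write $e_j$ for the $j$-th unit vector.

**Step 1: on admissible vectors, lowering $u_i$ does not increase $F_s$.** Let the true demands load $u$ over the first $t_s$ quanta. By under-reporting in these quanta, $i$ can lower its own coordinate by any amount and leave the others unchanged. Everything it receives is still useful, so strategy-proofness gives the claim.

**Step 2: transfers do not increase $F_s$.** We show that for admissible $u$, $j\ne i$ and $0\le\Delta\le u_i$,

$$
F_s\big(u+\Delta(e_j-e_i)\big)\le F_s(u). \tag{4}
$$

Fix $\eta\in(0,1/2]$. Consider a first quantum in which $i$ demands $\eta$, $j$ demands $1$, and the others demand $0$. User $i$ receives a random amount $a\in[0,\eta]$, and $j$ receives $1-a$. Karma gives $i$ the amount $\eta$, so $\mathbb Ea\ge\varphi\eta>0$. If $i$ reports $0$ instead, $j$ receives $1$.

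For any admissible $u'$, follow this quantum by loading $u'-e_j$ over $t_s-1$ quanta. The lie leads to balances $u'$, and the truth leads to $u'+a(e_i-e_j)$. Hence

$$
F_s(u')\le\mathbb E\,F_s\big(u'+a(e_i-e_j)\big).
$$

Start at $u+\Delta(e_j-e_i)$ and apply this inequality repeatedly with independent copies of $a$. Stop as soon as their sum exceeds $\Delta-\eta$, which happens almost surely. The sum never exceeds $\Delta$, so every vector visited is admissible. Since $F_s$ is bounded, optional stopping gives

$$
F_s\big(u+\Delta(e_j-e_i)\big)\le\mathbb E\,F_s\big(u+\zeta(e_j-e_i)\big)
$$

for a random $\zeta\in[0,\min(\eta,\Delta)]$.

Shifting $j$'s balance by $\zeta$ changes the law of the balances after the next noise quantum by at most $n\zeta$ in total variation. Together with Step 1, this gives

$$
F_s\big(u+\zeta(e_j-e_i)\big)\le F_s(u-\zeta e_i)+n\eta T\le F_s(u)+n\eta T .
$$

Letting $\eta\to0$ proves (4).

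**Step 3: repeated transfers.** Run the instance with one change: at every checkpoint, divide $i$'s whole balance equally among $A\setminus\{i\}$. The balances at checkpoints stay admissible. Transfers do not increase $F_s$, and running a cycle takes $F_s$ to $F_{s+1}$ without changing its expectation. So the balances $u^*$ after the last transfer satisfy

$$
\mathbb E\,F_n(u^*)\le F_0(\mathbf1). \tag{5}
$$

Each cycle starts with $u_i=0$ and all other balances at least $1$. Loading produces the same state. On that history, Karma's balance for $i$ at the end of the cycle is at least $1$: either $i$ receives the whole contested quantum, or (1) applies. By fairness, $i$'s gain $G_s\in[0,2]$ in cycle $s$ has conditional mean at least $\varphi$.

Let $G=\sum_sG_s$. Since $e^{-g/2}\le1-0.3g$ on $[0,2]$, we get $\mathbb Ee^{-G/2}\le e^{-0.3\varphi n}$. Therefore

$$
\Pr[G\le\varphi n/2]\le e^{-\varphi n/20}\le\tfrac12 .
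$$

So with probability at least $1/2$, every $j\in A\setminus\{i\}$ has $u^*_j\ge G/k\ge L$.

For such a $u^*$, consider the history that loads $u^*$ and then runs the rest of the instance. Karma gives $i$ at least $L$: either $i$ receives all of the last $L$ quanta, or (1) applies. Thus $F_n(u^*)\ge\varphi L$. By (3) and (5),

$$
\varphi L/2\le4+L/k\le4+\varphi L/4,
$$

so $L\le16/\varphi$. But $L>\varphi^2n/10-1$. Hence $\varphi^3n<170$, which contradicts $\varphi^3n\ge216$. ∎

### A.2 Shadow analysis preliminaries

To cover Theorem 5 as well, we let the right side of (2) be an integer $m\ge1$, and let the candidate probability be $\gamma/(3m)$. Theorems 2–4 use $m=1$. We write $Q-i$ for $Q\setminus\{i\}$.

The offer has three elementary properties.

- **(C1)** It is continuous and nondecreasing in $p\in[0,\infty]$, with $c(x,0)=0$ and $c\le\gamma$.
- **(C2)** For $x\le x'$, $\ 0\le c(x,p)-c(x',p)\le\frac{\gamma}{p+\gamma}(x'-x)\le x'-x$.
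- **(C3)** For $0<p<\infty$, the value $c=c(x,p)$ satisfies $c=\gamma\big(1-\frac{x+c}{p}\big)^+$.

By (C1), each price exists and is positive, and a finite price makes (2) tight. Consequently,

$$
\sum_{j\in P}s_j^t(P)=\min\Big(m,\ \sum_{j\in P}\min(d_j^t,\gamma)\Big). \tag{6}
$$

By (C1) and (C2), the update $x+\min(d,c(x,p))$ is nondecreasing in both $x$ and $p$.

**Lemma 2.** *Let $i\in Q$. For every $t$:*

*(a) $x_i^t(Q-i)\ge y_i^t(Q)$, and $y_j^t(Q-i)\ge y_j^t(Q)$ for all $j\in Q-i$.*

*(b) $\sum_{j\in Q-i}\big(y_j^t(Q-i)-y_j^t(Q)\big)\le y_i^t(Q)$.*

*Proof.* Part (a) holds at time $0$. Suppose it holds at time $t-1$. At any price, the sum in (2) for $Q-i$ has fewer terms than the sum for $Q$, and each remaining term is no larger. So $p^t(Q-i)\ge p^t(Q)$. Monotonicity of the update gives (a) at time $t$.

By (6), the run on $Q-i$ grants no more in any quantum than the run on $Q$. Summing over time gives (b). ∎

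### A.3 Proof of Lemma 1 – Total claims

We prove the bound $m+\gamma$. Assume some claim is positive. Among the users with positive claims, let $i$ have the largest price $p=p^t(Q-i)$. Write $y_j=y_j^{t-1}(Q)$ and $y_j'=y_j^{t-1}(Q-i)$.

For every $j\ne i$,

$$
g_j^t(Q-j)\le\min\big(d_j^t,c(y_j,p)\big).
$$

This is trivial if the claim is zero. Otherwise it follows from Lemma 2(a) and the choice of $i$.

If $p=\infty$, the right side equals $s_j^t(Q-i)$. These terms sum to at most $m$, and $i$ claims at most $\gamma$.

If $p<\infty$, then (C2) and Lemma 2 give

$$
\sum_{j\ne i}g_j^t(Q-j)\le\sum_{j\ne i}\Big(s_j^t(Q-i)+\frac{\gamma(y_j'-y_j)}{p+\gamma}\Big)\le m+\frac{\gamma y_i}{p+\gamma}.
$$

Since $i$'s claim is positive, $y_i\le x_i^{t-1}(Q-i)<p$. So that claim is at most $\gamma(p-y_i)/(p+\gamma)$. Adding the two bounds completes the proof. ∎

### A.4 Proof of Theorem 2 – Feasibility and Pareto efficiency

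**Admission probabilities.** Condition on $P$ occupying the first $|P|$ positions, and take a position $l$ with $n/2<l\le|P|$. Given the set $Q$ of the first $l$ users, the user in position $l$ is uniform in $Q$. By Lemma 1, its expected claim is at most $(m+\gamma)/l$.

Since $\sum_{n/2<l\le n}1/l\le1$, the expected load after $P$ is at most $\frac{\gamma}{3m}(m+\gamma)\le\gamma/2$. Markov's inequality gives $q^t(P)\ge1/2$, so the algorithm is well defined.

Conditioning also on $i$ being the next user leaves the order within $P$ uniform. Thus, whenever $|P|+1>n/2$,

$$
\Pr[i\text{ is admitted}\mid P_i=P]=\frac{\gamma}{3m}\cdot q^t(P)\cdot\frac1{3q^t(P)}=\frac{\gamma}{9m}=:\theta . \tag{7}
$$

**Feasibility.** The last admitted user saw a load of at most $\gamma$, and that load included all earlier admitted claims. Its own claim is at most $\gamma$. Hence $\sum_ib_i\le\alpha+2\gamma=1$.

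Also $\min(d_i^t,\alpha/n)\le b_i\le d_i^t$. The backward pass only increases allocations, and it ends with all demands met or the pool empty. ∎

### A.5 Proof of Theorem 3 – Strategy-proofness

Fix a user $i$, a horizon $T$, the true demands of $i$, and the others' reports.

**The allocation in one quantum.** Condition on $P_i=P$ in quantum $t$. Let $I$ indicate that $i$ is admitted, let $c=c(x_i^{t-1}(P),p^t(P))$, and define

$$
E=1-\sum_{j\text{ before }i}b_j-\sum_{j\text{ after }i}\hat d_j^t,\qquad z=\max(\alpha/n,E).
$$

When the backward pass reaches $i$, the unallocated amount is $(E-b_i)^+$. Therefore

$$
a_i^t=\min\big(\hat d_i^t,\max(b_i,E)\big)=\min\big(\hat d_i^t,\max(z,Ic)\big). \tag{8}
$$

The prices $p^t(P)$, the predecessors' bases, and $i$'s admission read only the reports of $P$. So neither the prices nor the conditional law of $(I,z)$ depends on any report of $i$. By (7), $\theta_P:=\mathbb E I$ is the same in all quanta. It equals $\theta$ if $|P|+1>n/2$, and $0$ otherwise.

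With true demand $d$ and a truthful report, the claim is $g=\min(d,c)$. The expected utility is then

$$
\psi_t(g)=\mathbb E\max\big(\min(d,z),\,Ig\big).
$$

This function of $g$ is nondecreasing and $\theta_P$-Lipschitz.

**The value of a shadow balance.** Define $V_{T+1}^P=0$ and

$$
V_t^P(x)=\psi_t(g)+V_{t+1}^P(x+g),\qquad g=\min\big(d_i^t,c(x,p^t(P))\big).
$$

We claim that for $x\le x'$,

$$
0\le V_t^P(x)-V_t^P(x')\le\theta_P(x'-x). \tag{9}
$$

By (C2), the corresponding claims satisfy $g\ge g'$ and $x+g\le x'+g'$. By backward induction, the difference in (9) is nonnegative and at most

$$
\theta_P(g-g')+\theta_P(x'+g'-x-g)=\theta_P(x'-x).
$$

**A single lie.** Suppose $i$ has shadow balance $x$, reports $\hat d$ in quantum $t$, and is truthful afterwards. Let $\hat g=\min(\hat d,c)$. By (8), the lie does not increase current utility for any value of $(I,z)$.

- If $\hat g\ge g$, then by (9) it does not increase the future value either.
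- If $\hat g<g$, then $\hat d=\hat g$. When $I=1$, the lie yields at most $\hat g$ and the truth yields at least $g$. So the expected current loss is at least $\theta_P(g-\hat g)$. By (9), the future gain is at most this amount.

**Arbitrary strategies.** The coins in each quantum are fresh. So after any history, the expected utility of reporting truthfully from quantum $t$ onward is

$$
\sum_P\Pr[P_i=P]\ V_t^P\big(x_i^{t-1}(P)\big).
$$

A single lie improves no term of this sum. Starting with quantum $T$ and moving backward, we can therefore replace the reports of any adaptive strategy by truthful ones without lowering its expected utility. ∎

### A.6 Proof of Theorem 4 – Long-term fairness

We compare the reference run on a subset with Karma on all users. The only facts about Karma that we use are (1) and

$$
0\le r_j^t\le\min(d_j^t,1),\qquad\sum_jr_j^t\le m. \tag{10}
$$

Fix $B>0$, an integer $\kappa\ge2$, and a time $T$. Call $i\in Q$ *bad in $Q$* if $R_i^T\ge B$ and $y_i^T(Q)<\gamma B/(16\kappa)$.

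**Lemma 3.** *Every set $Q$ has at most $n\kappa^{-\kappa}/64$ bad users.*

*Proof.* We omit $Q$ from the notation. Put

$$
\varepsilon=\frac1{8\kappa},\qquad\delta=\gamma\varepsilon,\qquad\tau=\frac{2\varepsilon\delta B}{\ln(1/\varepsilon)} .
$$

Truncate Karma at $B$ by setting $\bar R_j^t=\min(R_j^t,B)$ and $\bar r_j^t=\bar R_j^t-\bar R_j^{t-1}$. The truncated quantities satisfy (10). They also satisfy (1), because $\bar r_j^t<d_j^t$ implies that $r_j^t<d_j^t$ or $\bar R_j^t=B$.

Define deficits, weights and a potential by

$$
D_j^t=\delta\bar R_j^t-y_j^t,\qquad w_j^t=e^{D_j^t/\tau},\qquad\Phi^t=\sum_{j\in Q}w_j^t .
$$

Fix $t$ and drop that superscript. By convexity,

$$
\tau(\Phi^t-\Phi^{t-1})\le\sum_{j\in Q}w_j(\delta\bar r_j-s_j). \tag{11}
$$

Consider the disjoint sets

$$
U=\{i\in Q:s_i<\delta\bar r_i\text{ and }D_i>0\},\qquad W=\{j\in Q:s_j>\bar r_j\}.
$$

A term of (11) outside $U\cup W$ is at most $\delta\bar r_j$, since it is nonpositive or has $w_j\le1$. We show that the terms in $U\cup W$ have a nonpositive sum. This is clear if $U$ is empty, so assume it is not. Let $p=p^t(Q)$.

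*Users in $U$ are close to the price.* For $i\in U$, we have $s_i<d_i$ and $s_i<\gamma\varepsilon$. So $s_i$ equals $i$'s offer, $p$ is finite, and $\sum_js_j=m$. By (C3), $y_i>(1-\varepsilon)p$. Since $D_i>0$ gives $y_i<\delta B$, it follows that $p<2\delta B$.

*Users in $W$ have nearly as large a deficit.* For $j\in W$, we have $s_j>0$, so $y_j\le p$ by (C3). Also $\bar r_j<d_j$, while $\bar r_i>0$ for $i\in U$. So (1) gives $\bar R_j\ge\bar R_i$. Therefore

$$
D_j\ge D_i-\varepsilon p\ge D_i-\tau\ln(1/\varepsilon).
$$

With $w^*=\max_{i\in U}w_i$, this says that $w_j\ge\varepsilon w^*$ for all $j\in W$.

*The surplus covers the shortfall.* Since $\sum_{j\in Q}s_j=m\ge\sum_{j\in Q}\bar r_j$,

$$
\sum_{j\in W}(s_j-\bar r_j)\ge\sum_{j\in Q\setminus W}(\bar r_j-s_j)\ge\sum_{i\in U}(\bar r_i-s_i).
$$

Using $\delta\le\varepsilon\le1$, we obtain the required inequality:

$$
\sum_{i\in U}w_i(\delta\bar r_i-s_i)\le\varepsilon w^*\sum_{i\in U}(\bar r_i-s_i)\le\sum_{j\in W}w_j(s_j-\bar r_j)\le\sum_{j\in W}w_j(s_j-\delta\bar r_j).
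$$

Now sum (11) over time. Since $\Phi^0\le n$ and $\bar R_j^T\le B$,

$$
\Phi^T\le n\Big(1+\frac{\delta B}{\tau}\Big)=n\Big(1+\frac{\ln(1/\varepsilon)}{2\varepsilon}\Big)\le\frac n{\varepsilon^2}=n(8\kappa)^2 .
$$

A bad user has $D_i^T>\delta B/2$, and hence $w_i^T>(8\kappa)^{2\kappa}$. The number of bad users is therefore at most $n(8\kappa)^{2-2\kappa}\le n(8\kappa)^{-\kappa}\le n\kappa^{-\kappa}/64$. ∎

*Proof of Theorem 4.* An admitted user receives at least its claim, and $P_i$ has the same law in every quantum. By (7) and Lemma 2(a),

$$
\mathbb EX_i^T\ \ge\ \theta\,\mathbb E\big[\mathbf 1_{\{i\text{ late}\}}\,x_i^T(P_i)\big]\ \ge\ \theta\,\mathbb E\big[\mathbf 1_{\{i\text{ late}\}}\,y_i^T(P_i\cup\{i\})\big], \tag{12}
$$

where the last two expectations are over a single random order.

Let $\beta_i$ be the probability that $i$ is late and bad in $P_i\cup\{i\}$. Given the set of the first $l$ users, the $l$-th user is uniform in that set. So Lemma 3 gives

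$$
\sum_i\beta_i\le\sum_{n/2<l\le n}\frac1l\cdot\frac{n\kappa^{-\kappa}}{64}\le\frac{n\kappa^{-\kappa}}{64}.
$$

Hence fewer than $n\kappa^{-\kappa}$ users have $\beta_i>1/4$.

Every other user is late and not bad with probability at least $1/4$. If such a user has $R_i^T\ge B$, then (12) gives

$$
\mathbb EX_i^T\ge\frac{\gamma}{9m}\cdot\frac14\cdot\frac{\gamma B}{16\kappa}=\frac{(1-\alpha)^2B}{2304\,m\,\kappa}.
$$

This proves the second statement. For the first, take $\kappa=\kappa_n$, so that there are no exceptional users, and take $B=R_i^T$. The case $R_i^T=0$ is trivial. ∎

### A.7 Proof of Theorem 5 – Multiple resources

**Efficiency.** The bases sum to at most $1$ by §A.4, and all ratios are at most $1$. So the bases fit within every resource, and they include the guaranteed shares.

The backward pass ends with all demands met or some resource exhausted. In the second case, every user needs that resource and none holds more of it than it uses. So no user can gain in that quantum unless another loses.

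**Fairness.** Dynamic DRF satisfies (10), because each user has a resource with ratio $1$. It also satisfies (1). Otherwise, slightly reducing $r_i^t$ would free some of every resource and let the poorer user $j$ gain. Hence §A.6 applies as written.

**Strategy-proofness.** Fix a quantum and its coins. Let $i$ have true ratios $v$ and report $(\hat d,\hat v)$. Define

$$
\mathbf E=\mathbf1-\sum_{j\text{ before }i}b_j\hat v_j-\sum_{j\text{ after }i}\hat d_j\hat v_j,\qquad E(\hat v)=\min_\ell\frac{\mathbf E_\ell}{\hat v_\ell}.
$$

If $b_i\le E(\hat v)$, then all successors of $i$ are satisfied, and $i$ is raised to $\min(\hat d,E(\hat v))$. Otherwise a resource runs out before $i$'s turn, and $i$ keeps $b_i$. In both cases (8) holds with $E=E(\hat v)$.

Each unit of the reported bundle supplies $\lambda=\min_\ell\hat v_\ell/v_\ell\le1$ units of the true bundle. If $E(\hat v)>0$, then $\lambda E(\hat v)\,v\le E(\hat v)\,\hat v\le\mathbf E$. So in all cases $\lambda E(\hat v)^+\le E(v)^+$, and therefore

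$$
\lambda a_i\le\min\big(\hat d,\ \max(\alpha/n,\,E(v),\,Ic)\big).
$$

The right side is what $i$ receives by reporting $(\hat d,v)$. Reported ratios enter no price, claim or admission, so they have no effect on later quanta. Reporting the true ratios is therefore always optimal. Then §A.5, with $E=E(v)$, shows that reporting the true demands is optimal as well. ∎
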